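\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill Q.E.D.\par\medskip}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Tor}{\operatorname{Tor}}

\begin{document}

\title{Markov basis of degree two and sorting Gr\"obner basis\\
for group-wise selections with overlapping groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study selections of items under lower and upper bounds on overlapping groups. Aoki, Hibi, Ohsugi and Takemura proved that, if the groups are intervals, sorting gives a quadratic Gr\"obner basis and hence a Markov basis of degree two. We determine how far each of these conclusions extends. For totally unimodular restrictions, moves of degree two suffice for all bounds if and only if the associated matroid has no $M(K_{3,3})$ minor. The toric rings are then Koszul, and the toric ideals have squarefree initial ideals generated in degree at most three. For arbitrary integer restrictions, a sorting rule exists if and only if the restrictions are cographic up to scaling. A timetable with four periods separates the two classes: its toric ring is Koszul, but its toric ideal has no quadratic Gr\"obner basis.
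\end{abstract}

\section{Introduction}

Imagine students composing timetables from a list of courses. Each course occupies several periods, and the number of courses a student attends in each period must lie in a given range. The periods thus define overlapping groups of courses, and the observed frequencies of timetables form a contingency table with many structural zeros. To test by Markov chain Monte Carlo methods whether courses are chosen independently, one needs a Markov basis (Diaconis and Sturmfels, 1998). The most convenient moves have degree two, that is, they change the selections of only two individuals.

Aoki, Hibi, Ohsugi and Takemura (2010, Theorem 1) treated the case where the items can be ordered so that every group is an interval. For the resulting Segre-Veronese configuration, they showed that the binomials obtained by merging two selections, sorting the items and dealing them out alternately form a Gr\"obner basis. The rule is the same for all bounds. In their final section they remark that the ordering of the items is not very natural statistically. This raises two questions. Which restrictions always have a Markov basis of degree two? Which have a rule that works as sorting does?

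Several partial answers are known. The sorting argument goes back to Sturmfels (1996, Chapter 14). It applies whenever the restrictions bound differences of coordinates, that is, to alcoved polytopes (Bruns {\it et al.}, 1997; Lam and Postnikov, 2007). Quadratic Gr\"obner bases can be combined by nested configurations (Aoki {\it et al.}, 2008) and by toric fiber products (Sullivant, 2007). Totally unimodular restrictions always give a squarefree initial ideal, but the $3\times3$ Birkhoff polytope shows that it need not be quadratic (Haase {\it et al.}, 2021). For flow polytopes, moves of degree three suffice (Yamaguchi {\it et al.}, 2014; Domokos and Jo\'o, 2016a). The cases where degree two suffices were determined for $3\times3$ transportation polytopes by Haase and Paffenholz (2009), and up to dimension four by Domokos and Jo\'o (2016b).

In this paper we answer the first question for all totally unimodular restrictions (Theorem \ref{thm:markov}) and the second for all integer restrictions (Theorem \ref{thm:sort}), in every dimension. The two Kuratowski graphs play different roles. The graph $K_{3,3}$ is the only obstruction to a Markov basis of degree two, and also to the stronger Koszul property. The graph $K_5$ is harmless for these properties, but it obstructs sorting. Hence the Markov basis part of the theorem of Aoki {\it et al.}\ extends strictly beyond alcoved polytopes, while the sorting part characterizes alcoved restrictions. The main new steps are Propositions \ref{prop:K5} and \ref{prop:hexagon}.

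The paper proceeds as follows. Section 2 gives two examples. Section 3 formulates conditional tests and describes restrictions by lattices. In Section 4 we state and prove the theorems. Section 5 applies them to timetables, and Section 6 discusses what remains open.

\section{Examples of selections with overlapping groups}

\subsection{The case of two crossed classifications}

Arrange nine items in a $3\times3$ array, and let each individual choose one item from every row and one from every column. The selections are the six permutation matrices. Their only affine relation says that the three even ones have the same sum as the three odd ones. So there is no move of degree two, and a move of degree three is needed.

\subsection{The case of a timetable with four periods}

Consider nine courses, which occupy the periods shown below.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
Periods & 1--2 & 3--4 & 1--4 & 1--3 & 2--4 & 2--3\\ \hline
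Number of courses & 2 & 2 & 2 & 1 & 1 & 1\\ \hline
\end{tabular}
\end{center}
A student takes each course at most once. He or she must attend two or three courses in each of periods 1 and 4, and three or four courses in each of periods 2 and 3. We shall see that moves of degree two form a Markov basis, although no monomial order gives a quadratic Gr\"obner basis.

\section{Conditional tests and lattices of restrictions}

\subsection{General formulation}

A {\em configuration} is a finite set $A\subset\ZZ^E$, regarded as the set of possible selections. Under the model $p(a)\propto h(a)\,{\bf q}^a$ with known $h$, the sufficient statistic of a sample $a_1,\dots,a_k$ is $a_1+\dots+a_k$. We identify the sample with the monomial $y_{a_1}\cdots y_{a_k}$. Its {\em fiber} consists of all monomials with the same degree and the same sum.

Let $K$ be any field. The {\em toric ring} $K[A]=K[q_0{\bf q}^a\mid a\in A]$ is graded by the degree in $q_0$. The {\em toric ideal} $I_A$ is the kernel of $y_a\mapsto q_0{\bf q}^a$. It depends only on the affine relations of $A$, so we identify affinely isomorphic configurations. A set of moves is a {\em Markov basis} if it connects every fiber. By Diaconis and Sturmfels (1998), this holds exactly when the corresponding binomials generate $I_A$.

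Given a monomial order, the least monomial of a fiber is called {\em standard}. The nonstandard monomials span the initial ideal of $I_A$. A standard graded algebra $R$ is {\em Koszul} if $\Tor_i^R(K,K)$ is concentrated in degree $i$ for all $i$. If $I_A$ has a quadratic Gr\"obner basis then $K[A]$ is Koszul, and if $K[A]$ is Koszul then $I_A$ is generated by quadrics.

Now let $f\in\ZZ^d$ record how many times each of $d$ items is chosen. The restrictions have the form $c\le Cf\le b$, where $C$ is an integer matrix of rank $d$ with rows indexed by $E$. In a group-wise selection, $C$ has one row for each item and one for each group. Put $L=C\ZZ^d$. The set of selections is then isomorphic to
\[
L[c,b]=\{x\in L\mid c\le x\le b\},\qquad c,b\in\ZZ^E .
\]
We call any subgroup $L\subset\ZZ^E$ a {\em lattice}, and $L[c,b]$ a {\em box} of $L$. A box with $b_e-c_e\le1$ for all $e$ is a {\em unit box}. Using a coset of $L$ in $\ZZ^E$ instead of $L$ gives only translates of boxes.

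A {\em refinement} of $L$ is obtained by applying the following operation zero or more times: replace a coordinate $x_e$ by two coordinates, which may be any integers with sum $x_e$. For an item, this means offering two items that belong to the same groups.

\subsection{Unimodular lattices and their matroids}

A nonzero vector of $L$ with minimal support is {\em elementary}. The supports of the elementary vectors are the circuits of a matroid $M(L)$ on $E$. We call $L$ {\em unimodular} if every elementary vector is a multiple of a vector in $L\cap\{0,\pm1\}^E$. This is the case when $C$ is totally unimodular.

A directed graph $G$ gives two unimodular lattices. The lattice $F(G)$ of integer circulations has the cycle matroid $M(G)$. The lattice $T(G)$ of all vectors $(h_j-h_i)_{i\to j}$, where $h$ is an integer {\em potential} on the vertices, has the dual matroid. Lattices of the form $T(G)$ are called {\em cographic}. If $G$ is planar, $F(G)$ is cographic. A Segre-Veronese configuration is a box of a cographic lattice, because a sum over an interval is a difference of two partial sums $h_j=f_1+\dots+f_j$.

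We use the following standard facts. See Tutte (1965), Schrijver (1986) and Oxley (2011).
\begin{itemize}
\item[(F1)] $L$ is unimodular if and only if $L=\{x\in\ZZ^E\mid Bx=0\}$ for a totally unimodular matrix $B$. Then $M(L)$ is the column matroid of $B$. Every regular matroid arises in this way, and it determines $L$ up to the signs of the coordinates.
\item[(F2)] Let $L,L'$ be unimodular, with $M(L')$ isomorphic to a minor of $M(L)$. Then there is a linear embedding $L'\to L$ that maps every box of $L'$ onto a box of $L$.
\item[(F3)] A unimodular lattice $L$ is cographic if and only if $M(L)$ has neither an $M(K_{3,3})$ minor nor an $M(K_5)$ minor (Tutte, 1959).
\item[(F4)] A matroid that is not 3-connected is the direct sum or the 2-sum of two matroids isomorphic to proper minors of it. A 3-connected regular matroid with no $M(K_{3,3})$ minor is cographic or isomorphic to $M(K_5)$ (Seymour, 1980).
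\end{itemize}
To see (F2), write the minor as $M(L)\backslash J/I$ with $I$ independent. Forgetting the coordinates in $I$ is injective on $\{x\in L\mid x_J=0\}$, and by (F1) the image is $L'$ up to signs. Given a box of $L'$, take the bounds $0$ on $J$ and sufficiently wide bounds on $I$.

The second half of (F4) combines two results. By Seymour, a 3-connected regular matroid is graphic or cographic, or has an $R_{10}$ or $R_{12}$ minor, and these two matroids have $M(K_{3,3})$ minors. By Hall (1943), $K_5$ is the only simple 3-connected nonplanar graph with no $K_{3,3}$ minor.

A refinement repeats columns of $B$. It therefore preserves unimodularity, and it creates no new $M(K_{3,3})$ or $M(K_5)$ minor.

\section{Markov basis and Gr\"obner basis for general restrictions}

By an {\em order} on a possibly infinite set $X\subset\ZZ^E$ we mean a total order on the monomials in $y_a$, $a\in X$, that is compatible with multiplication and compares degrees first. A configuration $A\subset X$ is {\em $r$-bounded} for this order if the initial ideal of $I_A$ is generated by squarefree monomials of degree at most $r$. A lattice is {\em $r$-bounded} if a single order on it makes all its boxes $r$-bounded.

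A {\em sorting rule} for $L$ assigns to every $u\in L$ an unordered pair $u',u''\in L$ with $u'+u''=u$, so that the following hold for every box $A$.
\begin{itemize}
\item[(S1)] If $u\in A+A$, then $u',u''\in A$.
\item[(S2)] For some order, which may depend on $A$, the nonzero binomials $y_{a_1}y_{a_2}-y_{u'}y_{u''}$ with $a_1,a_2\in A$ and $u=a_1+a_2$ form a Gr\"obner basis of $I_A$ with initial monomials $y_{a_1}y_{a_2}$.
\end{itemize}
These are the properties of the sorting operator in Aoki {\it et al.}\ (2010). Our results are as follows.

\begin{theorem}\label{thm:markov}
For a unimodular lattice $L$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Every box of $L$ has a Markov basis consisting of moves of degree two.
\item[\rm(b)] The toric ring of every box of every refinement of $L$ is Koszul.
\item[\rm(c)] $M(L)$ has no $M(K_{3,3})$ minor.
\end{itemize}
If these conditions hold, then $L$ and all its refinements are $3$-bounded.
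\end{theorem}

Dividing a coordinate by a common divisor of its values on $L$ does not change the boxes. We may therefore assume that each coordinate maps $L$ onto $\ZZ$ or onto $\{0\}$, and we call such a lattice {\em primitive}.

\begin{theorem}\label{thm:sort}
A primitive lattice has a sorting rule if and only if it is cographic. Moreover, for a unimodular lattice $L$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $L$ has a sorting rule.
\item[\rm(b)] $L$ is $2$-bounded.
\item[\rm(c)] The toric ideal of every box of every refinement of $L$ has a quadratic Gr\"obner basis for some order.
\item[\rm(d)] $M(L)$ has neither an $M(K_{3,3})$ minor nor an $M(K_5)$ minor.
\end{itemize}
\end{theorem}

In particular, the bound $3$ in Theorem \ref{thm:markov} is sharp for every $L$ in that theorem which is not cographic.

\subsection{Unit boxes and fiber products}

The three lemmas of this subsection adapt known arguments. Lemma \ref{lem:balance} is the rounding argument of Baum and Trotter (1978). Lemma \ref{lem:unit} is the subdivision method of Haase and Paffenholz (2009), and Lemma \ref{lem:product} is a form of the theorem of Sullivant (2007). We include proofs because we need orders that do not depend on the bounds.

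\begin{lemma}\label{lem:balance}
Let $A$ be a box of a unimodular lattice and let $a,a'\in A$. There are $z,z'\in A$ such that $z+z'=a+a'$ and $|z_e-z'_e|\le1$ for all $e$.
\end{lemma}

\begin{proof}
Put $u=a+a'$ and take $B$ as in (F1). The polytope $\{x\mid Bx=0,\ \lfloor u/2\rfloor\le x\le\lceil u/2\rceil\}$ contains $u/2$. Since $B$ is totally unimodular, it has an integer vertex $z$. Put $z'=u-z$.
\end{proof}

\begin{lemma}\label{lem:unit}
Let $L$ be unimodular and $r\ge2$. If one order $<$ on $L$ makes all unit boxes $r$-bounded, then $L$ is $r$-bounded.
\end{lemma}

\begin{proof}
Give $y_a$ the weight $\sum_e a_e^2$. Compare monomials by degree, then by weight, then by $<$. The weight is an affine function on a unit box, so the new order agrees with $<$ on each fiber of a unit box.

Let $m$ be a nonstandard monomial of a box $A$, with degree $k$ and sum $u$. If two factors of $m$ differ by at least $2$ in some coordinate, their product is squarefree, and it is nonstandard because Lemma \ref{lem:balance} lowers its weight. Otherwise all factors lie in the unit box $A'=L[\lfloor u/k\rfloor,\lceil u/k\rceil]\subset A$. The same reasoning shows that the standard monomial in the fiber of $m$ has all its factors in $A'$. Thus $m$ is nonstandard for $A'$, and it has a squarefree nonstandard divisor of degree at most $r$.
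\end{proof}

Let $A_1,A_2$ be configurations, and let $\pi_1,\pi_2$ be affine maps that send them into one affinely independent set $\Delta$. Their {\em fiber product} is
\[
A_1\times_\Delta A_2=\{(a_1,a_2)\in A_1\times A_2\mid\pi_1(a_1)=\pi_2(a_2)\}.
\]
We call $\pi_i(a_i)$ the {\em color} of $a_i$. Since $\Delta$ is affinely independent, all monomials in a fiber of $A_i$ have the same multiset of colors. Hence we can {\em lift} relations: in a monomial of the fiber product, the $i$th projection can be replaced by any monomial of its fiber without changing the other projection.

\begin{lemma}\label{lem:product}
Given orders on $X_1$ and $X_2$, there is an order on $X_1\times X_2$ with the following property. If $r\ge2$ and $A_1\subset X_1$, $A_2\subset X_2$ are $r$-bounded, then every fiber product $A_1\times_\Delta A_2$ is $r$-bounded.
\end{lemma}

\begin{proof}
The given orders totally order the points of $X_1$ and of $X_2$. Order the variables $y_{(a_1,a_2)}$ lexicographically. Compare monomials by their first projections, then by their second projections, then lexicographically.

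Let $m$ be a monomial of the fiber product. If a projection of $m$ is nonstandard, that projection has a squarefree nonstandard divisor of degree at most $r$. A divisor of $m$ lying over it is squarefree, and is nonstandard by lifting. Next suppose that $m$ has factors $y_{(a_1,a_2)}$ and $y_{(a_1',a_2')}$ of the same color, with $a_1>a_1'$ and $a_2>a_2'$. Their product is squarefree and larger than $y_{(a_1,a_2')}y_{(a_1',a_2)}$, so it is nonstandard.

If neither case occurs, both projections of $m$ are standard, and within each color their factors are paired in opposite orders. A fiber contains only one such monomial, which must be its standard monomial.
\end{proof}

\subsection{Cuts and the Koszul property}

An affine function $\lambda$ is a {\em cut} of a configuration $A$ if, whenever $a,a'\in A$ and $\lambda(a)\lambda(a')<0$, there are $z,z'\in A$ with $z+z'=a+a'$ and $\lambda(z)\lambda(z')\ge0$. We write $A^+,A^-,A^0$ for the parts of $A$ where $\lambda\ge0$, $\lambda\le0$, $\lambda=0$. By Lemma \ref{lem:balance}, for every integer $k$ the function $x_e-k$ is a cut of every box of a unimodular lattice.

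The analogue of the next lemma for quadratic generation is Lemma 5.2 of Corey and Payne (2026). The ring $\bar R$ in the proof is a toric face ring; the Koszul property of such rings is studied in Nguyen (2011).

\begin{lemma}\label{lem:cut}
If $\lambda$ is a cut of $A$ and both $K[A^+]$ and $K[A^-]$ are Koszul, then $K[A]$ is Koszul.
\end{lemma}

\begin{proof}
Let $S$ be the monoid generated by the vectors $(a,1)$, $a\in A$, and regard $\lambda$ as a linear function on $S$. The exchange in the definition of a cut strictly decreases $\sum_j|\lambda(a_j)|$, and fibers are finite. So every element of $S$ is a sum of generators among which no two have opposite signs. Hence the parts of $S$ where $\lambda\ge0$, $\lambda\le0$, $\lambda=0$ are generated by $A^+,A^-,A^0$, respectively. Put $R^\pm=K[A^\pm]$ and $R^0=K[A^0]$.

Let $\bar R$ be the algebra with basis $S$ in which the product of $u$ and $v$ is the basis element $u+v$ if $\lambda(u)\lambda(v)\ge0$, and is zero otherwise. The normalized bar complex computing $\Tor^{K[A]}(K,K)$ has the basis $[u_1|\cdots|u_i]$, $u_j\in S\setminus\{0\}$. Filter it by $\sum_j|\lambda(u_j)|$. This filtration is finite in each degree, and the associated graded complex is the bar complex of $\bar R$. Therefore it is enough to prove that $\bar R$ is Koszul.

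Let $J^\pm\subset\bar R$ be the ideal spanned by the $u$ with $\pm\lambda(u)>0$. Then
\[
J^+J^-=0,\qquad \bar R/J^\mp=R^\pm,\qquad R^\pm=R^0\oplus J^\pm .
\]
Write $\rho_i^R(N)$ for the largest degree occurring in $\Tor_i^R(N,K)$. A graded algebra retract of a Koszul algebra has a linear resolution over it (Ohsugi {\it et al.}, 2000, Proposition 1.4). Applied to the retract $R^0$ of $R^\pm$, this gives
\begin{equation}\label{eq:retract}
\rho_i^{R^\pm}(J^\pm)\le i+1 .
\end{equation}
For a finitely generated graded $R^\pm$-module $N$, the change of rings spectral sequence $\Tor_p^{R^\pm}(N,\Tor_q^{\bar R}(R^\pm,K))\Rightarrow\Tor_{p+q}^{\bar R}(N,K)$ gives
\begin{equation}\label{eq:change}
\rho_i^{\bar R}(N)\le\max_{p+q=i}\bigl(\rho_p^{R^\pm}(N)+\rho_q^{\bar R}(R^\pm)\bigr).
\end{equation}

We claim that $\rho_q^{\bar R}(R^\pm)\le q$ for all $q$ and both signs. This is clear for $q=0$. If it holds for $q\le i$, then (\ref{eq:retract}) and (\ref{eq:change}) yield
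\[
\rho_{i+1}^{\bar R}(R^\mp)=\rho_i^{\bar R}(J^\pm)\le i+1,
\]
which proves the claim. Now (\ref{eq:change}) with $N=K$ gives $\rho_i^{\bar R}(K)\le i$.
\end{proof}

We define {\em dissectable} configurations recursively. A configuration is dissectable if it is $2$-bounded for some order, or if it has a cut for which $A^+$ and $A^-$ are dissectable. By Lemma \ref{lem:cut}, the toric ring of a dissectable configuration is Koszul.

\begin{lemma}\label{lem:dissect}
{\rm(i)} A fiber product of dissectable configurations is dissectable.

{\rm(ii)} If all unit boxes of a unimodular lattice are dissectable, then so are all its boxes.
\end{lemma}

\begin{proof}
(i) If both factors are $2$-bounded, apply Lemma \ref{lem:product}. By lifting, a cut of $A_1$ is a cut of $A_1\times_\Delta A_2$, with parts $A_1^\pm\times_\Delta A_2$. The same holds for $A_2$. Now use induction on the total number of cuts needed for the two factors.

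(ii) If $b_e-c_e\ge2$, cut by $x_e-c_e-1$ and use induction on $\sum_e(b_e-c_e)$.
\end{proof}

\subsection{Cographic lattices and circulations on $K_5$}

The following proposition is the known alcoved case (Bruns {\it et al.}, 1997; Lam and Postnikov, 2007). For interval restrictions, the rule in its proof is the sorting operator of Aoki {\it et al.}\ (2010).

\begin{proposition}\label{prop:cographic}
A cographic lattice has a sorting rule and is $2$-bounded.
\end{proposition}

\begin{proof}
Let $L=T(G)$. After identifying one vertex from each component, we may assume that $G$ is connected, with vertices $0,\dots,d$. Normalize potentials by $h_0=0$. If $u$ has potential $h$, let $u',u''$ have potentials $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$, and call such a pair {\em sorted}. For any $i,j$, the increments of these two potentials from $i$ to $j$ have sum $h_j-h_i$ and differ by at most one. So they lie between the increments of any two potentials with sum $h$. This gives (S1).

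Order monomials by degree and then by the weight $\sum_{i<j}(h_j-h_i)^2$, breaking ties lexicographically. A pair $g,g'$ is sorted exactly when $g-g'\in\pm\{0,1\}^{d+1}$. If it is not sorted, two entries of $g-g'$ differ by at least $2$, and sorting strictly lowers the weight. A monomial all of whose pairs are sorted is a chain $g^1\le\dots\le g^k\le g^1+(1,\dots,1)$, and such a chain is determined by $k$ and its sum. Hence, for every box, the unsorted pairs generate the initial ideal. They are squarefree.
\end{proof}

\begin{proposition}\label{prop:K5}
Every box of $F(K_5)$ is dissectable, and $F(K_5)$ is $3$-bounded.
\end{proposition}

\begin{proof}
For the first assertion it is enough, by Lemma \ref{lem:dissect}(ii), to treat a nonempty unit box $A$. If some coordinate $x_e$ is constant on $A$, then $A$ is a translate of a box for the planar graph $K_5-e$, and Proposition \ref{prop:cographic} applies. Otherwise, orient each edge forward or backward according as $x_e=b_e$ or $x_e=c_e$. This identifies $A$ with the set of tournaments on five vertices with prescribed out-degrees. No out-degree is $0$ or $4$, since no coordinate is constant. As the out-degrees sum to $10$, they are
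\[
(1,1,2,3,3),\qquad(1,2,2,2,3)\qquad\text{or}\qquad(2,2,2,2,2).
\]

Consider the first case. Let $U$ be the two vertices of out-degree $1$, let $W$ be the two of out-degree $3$, and let $v$ be the remaining vertex. Exactly one arc leaves $U$, exactly one arc enters $W$, and these arcs determine the tournament. Either they are the same arc $u\to w$, or they are $u\to v$ and $v\to w$, where $u\in U$ and $w\in W$. Each of the four tournaments of the first kind is the only member of $A$ containing its arc $u\to w$, so it occurs in no affine relation. The four of the second kind form a parallelogram. Thus $I_A$ is generated by one quadric with squarefree terms, and $A$ is $2$-bounded.

In the other two cases, let $1,2,3$ be vertices of out-degree $2$, and call the others $s,t$. For $i=1,2,3$ put
\begin{equation}\label{eq:lambda}
\lambda_i=\#\{\text{arcs from $i$ to $\{s,t\}$}\}-1
=1-\#\{\text{arcs from $i$ to $\{1,2,3\}$}\}.
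\end{equation}
Then $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ lies in $\{0,\pm1\}^3$ and has sum zero. Split each vertex $i$ into two vertices joined by a new edge, one keeping the edges to $s,t$ and the other keeping the edges of the triangle $123$. Circulations on $K_5$ extend uniquely to the new graph, and on $A$ the flow on the $i$th new edge is $\pm\lambda_i$ plus an integer constant. So $A$, and every subset of $A$ defined by conditions $\lambda_j\ge0$ or $\lambda_j\le0$, is a box for the new graph. Hence each $\lambda_i$ is a cut of each of these sets.

Cut successively by $\lambda_1,\lambda_2,\lambda_3$. Each of the eight resulting pieces is $\{a\in A\mid\lambda(a)\in\Delta\}$, where, after renumbering $1,2,3$,
\[
\Delta=\{0\}\qquad\text{or}\qquad\Delta=\pm\{0,\ (1,-1,0),\ (1,0,-1)\}.
\]
These sets are affinely independent. By the two expressions in (\ref{eq:lambda}), the piece is a fiber product $A_1\times_\Delta A_2$. Here $A_1$ consists of the orientations of the triangle with $\lambda\in\Delta$. The factor $A_2$ consists of the orientations of the other seven edges with $\lambda\in\Delta$ and with the prescribed out-degrees at $s$ and $t$.

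The factor $A_1$ has two points of color $0$ and one point of each other color. So it is affinely independent. For $A_2$, the out-degrees at $s,t$ already force $\lambda_1=-\lambda_2-\lambda_3$, and $|\lambda_1|\le1$ holds automatically. Hence the condition $\lambda\in\Delta$ just says that $\lambda_2$ and $\lambda_3$ both lie in $\{0\}$, in $\{-1,0\}$ or in $\{0,1\}$, according to the choice of $\Delta$. Put the flow $\lambda_2$ on an arc $1\to2$ and the flow $\lambda_3$ on an arc $1\to3$. The net outflow at every vertex then becomes constant, and this identifies $A_2$ with a box of circulations on the planar graph $K_5-\{2,3\}$. By Proposition \ref{prop:cographic} and Lemma \ref{lem:product}, every piece is $2$-bounded. Hence $A$ is dissectable.

For the second assertion we first consider $F(K_{3,3})$. Its unit boxes are sets of $3\times3$ zero-one matrices with common row and column sums. If a row sum is $0$ or $3$, the matrix is determined by one other row, and the possible values of that row are affinely independent. The same holds for columns. Otherwise, after exchanging $0$ and $1$ if necessary, the total is $3$ or $4$. If it is $4$, we may take both margins to be $(2,1,1)$. The matrix is then determined by its lower right $2\times2$ block, which contains at most one $1$, so the set is again affinely independent. If the total is $3$, we have a set of permutation matrices. In all cases the toric ideal is zero or is generated by the cubic of Section 2.1. So every unit box of $F(K_{3,3})$ is $3$-bounded for every order.

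Let $H$ be the cubic graph obtained from $K_{3,3}$ by replacing two adjacent vertices by triangles. A circulation on $H$ is the same as a circulation on $K_{3,3}$ together with circulations on two copies of $K_4$, each agreeing with the first on the three edges at one replaced vertex. In a unit box, the values on these three edges are vertices of a unit cube with signed sum zero, so they lie in an affinely independent set. Each unit box of $F(H)$ is therefore obtained from unit boxes of $F(K_{3,3})$, $F(K_4)$ and $F(K_4)$ by two fiber products. Since $K_4$ is planar, Proposition \ref{prop:cographic} and Lemmas \ref{lem:product} and \ref{lem:unit} show that $F(H)$ is $3$-bounded. Contracting the five edges that leave the two triangles turns $H$ into $K_5$. By (F2), $F(K_5)$ is $3$-bounded.
\end{proof}

\subsection{An obstruction to quadratic Gr\"obner bases}

Let $D$ be the directed graph on $s,t,1,2,3$ with the arcs $s\to t$, $s\to i$, $i\to t$ and $i\to j$, for $i,j\in\{1,2,3\}$ and $i\ne j$. Thus $D$ is $K_5$ with one triangle doubled. Let $A^*$ be the set of zero-one flows of value $2$ from $s$ to $t$. It is a translate of a unit box of $F(D)$.

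Write $P_*$ for the path $s\to t$ and $P_k$ for the path $s\to k\to t$, with $k$ read modulo $3$. Number the six arcs on $\{1,2,3\}$ by $n=1,\dots,6$, modulo $6$, as
\[
2\to3,\quad1\to3,\quad1\to2,\quad3\to2,\quad3\to1,\quad2\to1 .
\]
The $n$th arc avoids the vertex $n$ modulo $3$, and consecutive arcs have the same head or the same tail. If the $n$th arc is $i\to j$, let $Q_n$ be the path $s\to i\to j\to t$. We name some variables of $A^*$ as follows:
\[
v_k\leftrightarrow P_*+P_k,\qquad
\bar v_k\leftrightarrow P_{k-1}+P_{k+1},\qquad
\alpha_n\leftrightarrow Q_n+P_*,\qquad
\beta_n\leftrightarrow Q_n+P_n .
\]
Let $Z_n\subset A^*$ consist of the flows that use none of the six arcs except possibly the $n$th and the $(n+1)$st. Such a flow cannot use both, since only one unit can pass through their common end. So $Z_n$ has ten points, with variables $v_k,\bar v_k$ $(k=1,2,3)$ and $\alpha_n,\beta_n,\alpha_{n+1},\beta_{n+1}$.

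The next proof finds two standard monomials in one cubic fiber. This kind of test is also used, with computer search, by De Loera {\it et al.}\ (2026) and Corey and Payne (2026).

\begin{proposition}\label{prop:hexagon}
There are no orders on $Z_1,\dots,Z_6$ with both of the following properties for all $n$.
\begin{itemize}
\item[\rm(i)] $I_{Z_n}$ has a quadratic Gr\"obner basis.
\item[\rm(ii)] A quadratic monomial in the variables of $Z_{n-1}\cap Z_n$ is standard for $Z_{n-1}$ if and only if it is standard for $Z_n$.
\end{itemize}
Consequently, $I_{A^*}$ has no quadratic Gr\"obner basis.
\end{proposition}

\begin{proof}
Suppose that such orders exist. The paths $P_*,P_1,P_2,P_3,Q_n,Q_{n+1}$ are linearly independent. The points of $Z_n$ are the edges of a graph on these six paths, and the quadratic relations come from its 4-cycles. So the only quadratic fibers of $Z_1,\dots,Z_6$ with more than one element are
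\[
\{v_1\bar v_1,\ v_2\bar v_2,\ v_3\bar v_3\},\qquad
\{\beta_nv_{n+1},\ \alpha_n\bar v_{n-1}\},\qquad
\{\beta_nv_{n-1},\ \alpha_n\bar v_{n+1}\}.
\]
By (ii), each of them has a well-defined standard monomial. Put $\epsilon_n^\pm=1$ if $\beta_nv_{n\pm1}$ is standard, and $\epsilon_n^\pm=0$ if $\alpha_n\bar v_{n\mp1}$ is standard.

By (i), a cubic monomial is standard as soon as all its quadratic divisors are. In each of the following lines the two monomials lie in the same fiber of $Z_n$, so they are not both standard:
\begin{align}
\alpha_n\beta_{n+1}\bar v_{n+1},&\qquad\beta_n\alpha_{n+1}\bar v_n,\label{eq:c1}\\
\beta_n\alpha_{n+1}v_{n+1},&\qquad\alpha_n\beta_{n+1}v_n,\label{eq:c2}\\
\beta_nv_{n-1}v_{n+1},&\qquad\alpha_nv_n\bar v_n,\label{eq:c3}\\
\alpha_n\bar v_{n-1}\bar v_{n+1},&\qquad\beta_nv_n\bar v_n.\label{eq:c4}
\end{align}
Lines (\ref{eq:c1}) and (\ref{eq:c2}) give
\[
\epsilon_n^-+\epsilon_{n+1}^+\ge1,\qquad\epsilon_n^++\epsilon_{n+1}^-\le1 .
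\]
Summed over $n$, the two left-hand sides have the same total. So all twelve inequalities are equalities. It follows that $\delta=\epsilon_n^+-\epsilon_n^-$ does not depend on $n$.

If $\delta=1$, then in $Z_n$ we have $\beta_nv_{n+1}<\alpha_n\bar v_{n-1}$ and $\alpha_n\bar v_{n+1}<\beta_nv_{n-1}$. Multiplying these and cancelling $\alpha_n\beta_n$ gives $v_{n+1}\bar v_{n+1}<v_{n-1}\bar v_{n-1}$. Thus $v_{n-1}\bar v_{n-1}$ is nonstandard for every $n$, which is impossible. If $\delta=-1$, the inequalities are reversed and $v_{n+1}\bar v_{n+1}$ is nonstandard for every $n$, which is again impossible.

If $\delta=0$, choose $n$ such that $v_n\bar v_n$ is standard. The second monomials of (\ref{eq:c3}) and (\ref{eq:c4}) are then standard. The first monomial of (\ref{eq:c3}) is standard if $\epsilon_n^+=\epsilon_n^-=1$, and that of (\ref{eq:c4}) is standard if $\epsilon_n^+=\epsilon_n^-=0$. This is a contradiction.

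Finally, $Z_n$ is cut out of $A^*$ by setting nonnegative coordinates to zero. So every fiber of $Z_n$ is a whole fiber of $A^*$. An order giving a quadratic Gr\"obner basis of $I_{A^*}$ would therefore restrict to orders satisfying (i) and (ii).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Clearly (b) implies (a). The configuration of Section 2.1 is a translate of a box of $F(K_{3,3})$, so (a) implies (c) by (F2).

Condition (c) passes to refinements. It thus remains to show that, under (c), $L$ is $3$-bounded and all its boxes are dissectable. We use induction on $|E|$. If $M(L)$ is 3-connected, this follows from (F4), (F1) and Propositions \ref{prop:cographic} and \ref{prop:K5}. Otherwise $M(L)$ is the direct sum or the 2-sum of $M(L_1)$ and $M(L_2)$, where $L_1,L_2$ are unimodular lattices with fewer coordinates that satisfy (c).

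For a direct sum, $L=L_1\times L_2$ up to signs. Its boxes are fiber products over a point, so Lemmas \ref{lem:product} and \ref{lem:dissect}(i) apply.

For a 2-sum with base point $p$, put
\[
\tilde L=\{(x^1,x^2)\in L_1\times L_2\mid x^1_p=x^2_p\},
\]
where the common coordinate is written once. Let $x=(x^1,x^2)\in\tilde L$ be nonzero. If $x_p=0$, its support contains a circuit of $M(L_1)$ or $M(L_2)$ that avoids $p$. If $x_p\ne0$, its support contains $C_1\cup C_2$, where $C_i$ is a circuit of $M(L_i)$ through $p$. Each set of these two kinds is the support of a $\{0,\pm1\}$-vector of $\tilde L$, and none of them properly contains another. Hence $\tilde L$ is unimodular and these sets are its circuits. In other words, $M(\tilde L)$ is the series connection of $M(L_1)$ and $M(L_2)$, and $M(\tilde L)/p=M(L)$.

A unit box of $\tilde L$ is a fiber product of unit boxes of $L_1$ and $L_2$ over the at most two values of $x_p$. By Lemmas \ref{lem:product} and \ref{lem:unit}, $\tilde L$ is $3$-bounded. By Lemma \ref{lem:dissect}, all its boxes are dissectable. Both properties pass to $L$ by (F2).
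\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sort}]
First let $L$ be unimodular. If (d) holds, then $L$ and its refinements are cographic by (F3), and Proposition \ref{prop:cographic} gives (a), (b) and (c). If $M(L)$ has an $M(K_{3,3})$ minor, then (a), (b) and (c) fail by Theorem \ref{thm:markov}.

Suppose that $M(L)$ has an $M(K_5)$ minor. Refining the three elements of a triangle of this minor produces an $M(D)$ minor. By (F2), $A^*$ is isomorphic to a box of this refinement, so (c) fails by Proposition \ref{prop:hexagon}.

Next, replace the flows on the opposite arcs $i\to j$ and $j\to i$ of $D$ by their difference, and subtract a fixed integer flow of value $2$. This affine map is injective on $Z_1\cup\dots\cup Z_6$, and it takes each $Z_n$ isomorphically onto a unit box of $F(K_5)$. By (F2), we may regard all the $Z_n$ as boxes of $L$. Under (a), the standard quadratic monomials of any box are exactly those of the form $y_{u'}y_{u''}$. Under (b), the same order is used for all $n$, and a monomial in the variables of $Z_{n-1}\cap Z_n$ has the same fiber in $Z_{n-1}$ as in $Z_n$. In either case properties (i) and (ii) of Proposition \ref{prop:hexagon} would hold. So (a) and (b) fail, and the four conditions are equivalent.

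It remains to prove that a primitive lattice $L$ with a sorting rule is unimodular. The argument is in the spirit of Ghouila-Houri's criterion (Schrijver, 1986, Theorem 19.3). Let $u\in L$ and $e\in E$. By primitivity there is $a\in L$ with $a_e=\lfloor u_e/2\rfloor$. Applying (S1) to the smallest box containing $a$ and $u-a$, we get $|u'_e-u''_e|\le1$. Since $e$ is arbitrary,
\[
z=u'-u''=u-2u''\in L\cap\{0,\pm1\}^E .
\]
Now let $u$ be an elementary vector that generates $L\cap\RR u$. Then $u\notin2L$, so $z\ne0$. Since $z_e\equiv u_e\pmod2$, the support of $z$ is contained in that of $u$. Hence $z$ is an integer multiple of $u$, and $u=\pm z$. Thus $L$ is unimodular.
\end{proof}

In the situation of Theorem \ref{thm:markov}, a Markov chain can be run without computing any Gr\"obner basis. Pick two individuals, with selections $a$ and $a'$, propose a random admissible pair with sum $a+a'$, and accept or reject it by the Metropolis-Hastings rule. By the theorem, this chain connects every fiber. For a minimal Markov basis, fix one pair for each $u\in A+A$ and take the moves that join the other pairs with sum $u$ to it. These $\binom{|A|+1}{2}-|A+A|$ binomials form a basis of the quadratic part of $I_A$.

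\section{The analysis of timetables}

Suppose that there are $m$ periods and that each course occupies consecutive periods. Allow arbitrary bounds on each course and on the load of each period. Take the vertices $0,\dots,m$. Represent a course occupying periods $i+1,\dots,j$ by an arc $i\to j$, and the load of period $j$ by the flow on an arc $j\to j-1$. The timetables then form a box of circulations on a multigraph with $m+1$ vertices. Theorems \ref{thm:markov} and \ref{thm:sort} give the following.
\begin{itemize}
\item For $m\le3$, there is always a sorting rule.
\item For $m=4$, the toric ring is always Koszul and moves of degree two suffice. There is no sorting rule if all six spans of at least two periods occur.
\item For $m\ge5$, the graph can contain $K_{3,3}$, and then some bounds require a move of degree three.
\end{itemize}

In the example of Section 2.2 the graph is $K_5$ with the triangle $\{0,2,4\}$ doubled. The center of the box has the value $1/2$ on every course and the loads $5/2,7/2,7/2,5/2$, so it is itself a real circulation. Subtracting it identifies the timetables with the circulations whose values are all $\pm1/2$. Subtracting the constant flow $1/2$ does the same for $A^*$. Hence the example is isomorphic to $A^*$. Its toric ring is Koszul and its toric ideal has a Gr\"obner basis of degree three, but by Proposition \ref{prop:hexagon} it has none of degree two. Koszul toric rings without a quadratic Gr\"obner basis were already given by Ohsugi and Hibi (1999); the present one comes from a flow polytope.

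\section{Some discussions}

We have seen that the two conclusions of the theorem of Aoki {\it et al.}\ (2010) have different ranges of validity. Theorem \ref{thm:sort} explains the ordering of the items that they found artificial: any rule that works for all bounds forces the restrictions to be differences of potentials, as sums over intervals are. Theorem \ref{thm:markov} shows that no such structure is needed for sampling with moves of degree two.

Two questions are not settled here. First, Theorem \ref{thm:markov} assumes unimodularity, and we have not classified the other lattices whose boxes all have Markov bases of degree two. Second, the refinements in Theorem \ref{thm:sort}(c) are used to double three edges of $K_5$. We do not know whether every box of $F(K_5)$ itself has a quadratic Gr\"obner basis when the order may be chosen separately for each box. A natural test case is the set of the 24 regular tournaments on five vertices.

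\end{document}
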